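# EDGE ATTENUATION AS STEERING: A SHARP WORST-CASE THRESHOLD FOR PER-CLIENT ERROR IN RISK-AWARE DECENTRALIZED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk-aware decentralized learning weakens gossip edges after inspecting the models at their endpoints. The analysis of NoRA, a method of this kind, controls only network averages. We determine how far it extends to individual clients. Suppose the base gossip matrices are symmetric, chosen in advance, and have self-weights at least $w_0>0$, and that each edge may lose at most a fraction $\psi<1$ of its weight. Put $r=\sqrt{1+\psi/(w_0(1-\psi))}$. We prove that every entry of every product of attenuated matrices lies between $q^{r}$ and $q^{1/r}$, where $q$ is the corresponding entry of one non-adaptive product. Consider smooth objectives with independent finite-variance noise, uniformly bounded heterogeneity, finite-window contraction and a small step size. The comparison then bounds each client's mean-square disagreement with noise coefficient $m^{\max\{0,\,1-2/r\}}$, where $m$ is the number of clients, up to powers of $\log m$ and the mixing time. We show that NoRA itself attains this exponent, on specially designed time-varying graphs, heavy-tailed noise and logit maps. In the worst case, therefore, its guarantee extends to every client without a polynomial loss in $m$ exactly when $\psi\le 3w_0/(1+3w_0)$.

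## 1 INTRODUCTION

In decentralized federated learning, no participant holds the network-average model. Each client trains and uses its own copy. If the gossip weights ignore the data, averaging cannot increase the largest second moment among the clients, by Jensen's inequality. This argument fails when the weights depend on the models being averaged.

NoRA (Anonymous, 2027) uses such weights. It scores each edge by the product of a noise-probed sensitivity and a model displacement, and multiplies the weight of each high-scoring edge by $1-\psi$. The resulting matrices remain symmetric and doubly stochastic. This suffices to bound the gradient at the average model and the average disagreement. For a single client, that analysis gives only $m$ times the average bound. We ask: *how much of this factor $m$ can be removed?*

The obstacle is that attenuation can steer. By weakening the edges that lead away from a chosen receiver, a rule can deliver to it a large share of a rare, large gradient error. The rule can choose a different route for each client at which the error might occur. We therefore study the *attainable influence* $p_{ij}$, the largest weight that any sequence of attenuations can give to client $j$ in the model of client $i$. Without attenuation, $\sum_j p_{ij}=1$. We find the inequality that replaces this identity, with its optimal exponent.

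Throughout, the base matrices are deterministic and have self-weights at least $w_0>0$. Our contributions are the following.

- We prove an entrywise comparison for products of symmetric stochastic matrices with comparable weights. It holds for every graph sequence and every horizon, and gives $\sum_j p_{ij}^{\,r}\le1$ (Theorem 1). The exponent $r$ is optimal for all $\psi,w_0\in(0,1)$ (Proposition 1).
- We replace the factor $m$ by $m^{\max\{0,1-2/r\}}$, up to powers of $\log m$ and the mixing time, for every attenuation rule (Theorem 2). Relative to NoRA's analysis, we also require heterogeneity to be bounded at each client and the step size to be smaller by a logarithmic factor.
- For $r>2$, we construct instances with identical quadratic objectives on which unmodified NoRA attains this exponent (Theorem 3). They use designed time-varying graphs, heavy-tailed noise and an engineered logit map, all permitted by NoRA's assumptions.

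## 2 Related Work

### 2.1 Noise and Adaptive Mixing in Decentralized Learning

Koloskova et al. (2020) analyze decentralized SGD with local steps and changing topology. Takezawa et al. (2026) sharpen the dependence on topology using the whole spectrum, and Versini et al. (2026) study the iterates as a Markov chain. Jadbabaie and Olshevsky (2015) compute the steady-state disagreement of noisy linear consensus. In these works the weights do not react to the noise. State-dependent communication appears in Lobel et al. (2011), Du and Wai (2026), and Anonymous (2027). We are not aware of an earlier sharp bound on the worst client's second moment under such weights.

### 2.2 Comparison and Control of Markov Chains

Comparable conductances give comparable spectra (Diaconis and Saloff-Coste, 1993) and, on groups, comparable decay of return probabilities (Pittet and Saloff-Coste, 2000). Two-sided Gaussian heat-kernel bounds are stable under volume doubling and a Poincaré inequality (Delmotte, 1999). Theorem 1 compares the logarithms of individual transition probabilities, with no geometric hypothesis.

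The closest question we know is that of biased random walks (Azar et al., 1996). There a controller picks the next vertex with probability $\varepsilon$, and a time-dependent controller can raise the probability of an event from $q$ to $q^{1-\varepsilon}$ (Haslegrave et al., 2022). Our controller must keep every transition matrix symmetric, and we bound what it can achieve.

Our proof uses the entropy formulation of Schrödinger's bridge problem (Léonard, 2014). It is guided by the decomposition of that problem's cost into kinetic energy and Fisher information (Chen et al., 2016). Reduction to a two-point inequality is familiar from hypercontractivity (Bonami, 1970). The lower bound uses Shannon's channel coding theorem.

## 3 Attainable Influence under Edge Attenuation

### 3.1 Problem Formulation

There are $m\ge2$ clients minimizing $f=\frac1m\sum_i f_i$ on $\mathbb R^d$ from a common initial point. In round $t$, client $i$ sets $\mathbf x_{i,0}^t=\mathbf x_i^t$ and computes

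$$\mathbf x_{i,k+1}^t=\mathbf x_{i,k}^t-\eta\big(\nabla f_i(\mathbf x_{i,k}^t)+\mathbf e_{i,k}^t\big),\qquad \mathbf y_i^t=\mathbf x_{i,K}^t,\qquad \mathbf x_i^{t+1}=\sum_j a_{ij}^t\,\mathbf y_j^t, \tag{1}$$

where $0\le k<K$ and $\mathbf e_{i,k}^t$ is the gradient error. Write $\overline{\mathbf x}^t=\frac1m\sum_i\mathbf x_i^t$.

Fix $w_0,\psi\in(0,1)$. A *base sequence* is a deterministic sequence of nonnegative, symmetric, stochastic matrices $\mathbf W^t$ with $w_{ii}^t\ge w_0$. An *attenuation* of it is a sequence of symmetric matrices $\mathbf A^t$ with

$$(1-\psi)w_{ij}^t\le a_{ij}^t\le w_{ij}^t\quad(i\ne j),\qquad a_{ii}^t=1-\sum_{j\ne i}a_{ij}^t. \tag{2}$$

An *attenuation rule* may choose $\mathbf A^t$ using everything observed up to the end of the local steps of round $t$. We write $\mathbf A_{t:s}=\mathbf A^t\cdots\mathbf A^s$ and $\mathbf P=\frac1m\mathbf 1\mathbf 1^\top$.

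NoRA is one such rule. Its error $\mathbf e_{i,k}^t$ is the mini-batch error plus $\rho(\mathbf J_{i,k}^t)^\top\mathbf z_{i,k}^t$. Here $\mathbf J_{i,k}^t$ is the Jacobian of the client's logit map and $\mathbf z_{i,k}^t$ is a standard Gaussian probe. With

$$\phi_i^t=\Big(\frac1{Kd}\sum_k\|(\mathbf J_{i,k}^t)^\top\mathbf z_{i,k}^t\|^2\Big)^{1/2},$$

it sets $a_{ij}^t=(1-\psi)w_{ij}^t$ if $\max\{\phi_i^t,\phi_j^t\}\|\mathbf y_i^t-\mathbf y_j^t\|>\tau_R$, and $a_{ij}^t=w_{ij}^t$ otherwise. We call such a two-valued choice of edge weights a *mask*.

### 3.2 An Entrywise Comparison

Let $h=1-w_0$ and define

$$\lambda_+=\frac{h}{1-h},\qquad \lambda_-=\frac{(1-\psi)h}{1-(1-\psi)h},\qquad r=\sqrt{\frac{\lambda_+}{\lambda_-}}=\sqrt{1+\frac{\psi}{w_0(1-\psi)}}. \tag{3}$$

Put $\lambda_0=\sqrt{\lambda_-\lambda_+}$ and $h_0=\lambda_0/(1+\lambda_0)$. The non-adaptive reference sequence is $\mathbf V^t=\mathbf I-\frac{h_0}{h}(\mathbf I-\mathbf W^t)$. The attainable influence is

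$$p_{ij}^{t:s}=\max\big\{[\mathbf A_{t:s}]_{ij}:\ \mathbf A^s,\dots,\mathbf A^t\text{ satisfy (2)}\big\}.$$

The maximizing attenuation may differ from one entry to another.

**Theorem 1 (Entrywise comparison).** *For every base sequence, every attenuation, all $t\ge s$ and all $i,j$,*

$$[\mathbf V_{t:s}]_{ij}^{\,r}\le[\mathbf A_{t:s}]_{ij}\le[\mathbf V_{t:s}]_{ij}^{1/r},\qquad [\mathbf W_{t:s}]_{ij}^{\,r^2}\le[\mathbf A_{t:s}]_{ij}\le[\mathbf W_{t:s}]_{ij}^{1/r^2}. \tag{4}$$

*Consequently, for every $i$,*

$$\sum_{j=1}^m\big(p_{ij}^{t:s}\big)^r\le1. \tag{5}$$

The proof is in Appendix A. Multiplying the one-round inequality of Anonymous (2027, Proposition 2) gives $[\mathbf A_{t:s}]_{ij}\ge(1-\psi)^{t-s+1}[\mathbf W_{t:s}]_{ij}$, which deteriorates exponentially with the horizon. The exponents in (4) depend on neither the horizon nor the network size.

## 4 Per-Client Convergence Analysis

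**Assumption 1 (Smoothness and heterogeneity).** Each $f_i$ is $L$-smooth, and $\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|\le\zeta$ for all $i$ and $\mathbf x$.

**Assumption 2 (Noise).** Given the past, $\mathbf e_{i,k}^t$ has mean zero and second moment at most $\sigma^2$. Given the history at the start of a round, the error sequences of different clients in that round are independent.

**Assumption 3 (Window contraction).** There are $B\ge1$ and $\beta\in(0,1)$ such that $\|\mathbf A_{t:t-B+1}-\mathbf P\|_2\le\beta$ almost surely for all $t\ge B-1$.

NoRA satisfies Assumption 2 with $\sigma^2=\sigma_l^2+\rho^2G_H^2$, where $\sigma_l^2$ bounds the mini-batch variance and $G_H^2$ bounds $\mathbb E\|\mathbf J_{i,k}^t\|_F^2$. Assumption 3 is its mixing assumption. Its analysis bounds heterogeneity only on average. We need a bound at each client, since an average bound allows one client's gradient to deviate by order $\sqrt m$ even without attenuation.

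Let $\mathcal C_B=B/(1-\beta)$, $\Lambda=\mathcal C_B(1+\ln m)$, and $x_+=\max\{x,0\}$.

**Theorem 2 (Every client).** *Suppose Assumptions 1–3 hold and $\eta LK\Lambda\le1/4$. For every base sequence, attenuation rule, client $i$ and round $t$,*

$$\mathbb E\|\mathbf x_i^t-\overline{\mathbf x}^t\|^2\le C\eta^2K\Big(\Lambda^2K\zeta^2+\Lambda^6\sigma^2\,m^{(1-2/r)_+}\Big), \tag{6}$$

*where $C$ is an absolute constant.*

The proof is in Appendix B. We have not optimized the powers of $\Lambda$. By smoothness, $\|\nabla f(\mathbf x_i^t)\|^2\le2\|\nabla f(\overline{\mathbf x}^t)\|^2+2L^2\|\mathbf x_i^t-\overline{\mathbf x}^t\|^2$, which gives the following.

**Corollary 1 (Per-client rate).** *Under the conditions of Theorem 2, if $\eta\le1/(L\sqrt{KT})$, then every client satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_i^t)\|^2\le\frac2T\sum_{t<T}\mathbb E\|\nabla f(\overline{\mathbf x}^t)\|^2+\frac{2C\big(\Lambda^2K\zeta^2+\Lambda^6\sigma^2m^{(1-2/r)_+}\big)}{T}.$$

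The sum on the right is the quantity bounded by Anonymous (2027, Theorem 1).

## 5 Matching Lower Bounds

### 5.1 Optimality of the Influence Exponent

**Proposition 1.** *Fix $\psi,w_0\in(0,1)$ and $\varepsilon>0$. There is $c>0$ such that the following holds for arbitrarily large $m$. There are a base sequence of $n=O(\log m)$ rounds, a receiver $o$, and at least $cm$ clients $j$ with*

$$p_{oj}^{n-1:0}\ge c\,m^{-1/r-\varepsilon}.$$

*Each of these lower bounds is achieved by a sequence of masks.*

The proof is in Appendices C.1 and C.2. It follows that (5) fails by a power of $m$ if $r$ is replaced by any smaller exponent.

### 5.2 NoRA Attains the Exponent

**Theorem 3 (Lower bound for NoRA).** *Fix $\psi,w_0\in(0,1)$ with $r>2$, and fix $\varepsilon\in(0,1-2/r)$. Fix also any $K\ge1$ and any positive $\eta,\rho,\tau_R,\sigma_l,G_H$. For arbitrarily large $m$ there is a base sequence of period $B=O(\log m)$ all of whose attenuations satisfy Assumption 3 with $\mathcal C_B=O(\log m)$. For every $T\ge B$ there is an instance on this sequence such that:*

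1. *$d=O(\log m)$, and $f_i(\mathbf x)=\frac L2\|\mathbf x\|^2$ for all $i$, where $L=[64\eta K(1+\Lambda)]^{-1}$.*
2. *The mini-batch errors are independent and have mean zero and variance at most $\sigma_l^2$. Also $\|\mathbf J_{i,k}^t\|_F\le G_H$ at every iterate of the $T$ rounds.*
3. *Under NoRA, one fixed client $o$ satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathbf x_o^t-\overline{\mathbf x}^t\|^2\ge m^{1-2/r-\varepsilon},\qquad \frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_o^t)\|^2\ge m^{1-2/r-\varepsilon}. \tag{7}$$

The proof is in Appendix C.3. These instances satisfy the hypotheses and step-size conditions of both Theorem 2 and NoRA's convergence theorem. Their average disagreement is polylogarithmic in $m$, by (15) below.

### 5.3 The Threshold

By (3), $r\le2$ is equivalent to

$$\psi\le\psi^\star:=\frac{3w_0}{1+3w_0}.$$

Theorems 2 and 3 show that the worst-case polynomial exponent of the per-client error is exactly $(1-2/r)_+$, and that it vanishes precisely for $\psi\le\psi^\star$.

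For lazy gossip, $w_0=1/2$ and $\psi^\star=3/5$. No choice of $w_0<1$ brings the threshold up to $3/4$. Metropolis weights on a 10-regular graph have $w_0=1/11$, for which $\psi^\star=3/14$. NoRA's experimental choice $\psi=0.25$ is slightly above this value and has exponent about $0.074$. This figure concerns the worst base sequence with those self-weights, and makes no prediction about the graphs used in the experiments.

## 6 Conclusion

Attenuating symmetric gossip with positive self-weights changes the logarithm of each multi-round mixing weight by at most a constant factor. This determines the worst-case exponent with which NoRA's average guarantee extends to individual clients. The lower bound limits what can be proved from NoRA's assumptions, and does not show that the effect occurs in ordinary training. In particular, its logit map is not tied to the loss. The exact threshold for a fixed graph and the optimal dependence on $\mathcal C_B$ remain open.

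## A Proof of the Entrywise Comparison

Logarithms are natural, and $H$ denotes entropy. Let $M$ be a symmetric stochastic matrix, and let $\pi$ be a probability on pairs with marginals $\mu,\nu$. Define

$$\mathcal D_M(\pi)=\sum_{x,y}\pi_{xy}\ln\frac{\pi_{xy}}{M_{xy}\sqrt{\mu_x\nu_y}},\qquad \mathcal S_M(\mu,\nu)=\min_\pi\mathcal D_M(\pi),$$

where the minimum is over couplings of $\mu$ and $\nu$. We have $\mathcal D_M\ge0$, since it is the mean of the relative entropies of $\pi$ with respect to $\mu_xM_{xy}$ and $\nu_yM_{xy}$.

### A.1 A Variational Formula

Let $\pi^k$ couple $\mu_{k-1}$ and $\mu_k$ for $1\le k\le n$, and let $\mathbb P$ be the Markov path law with these consecutive marginals. Let $\mathbb M$ be the path law of the chain with initial law $\mu_0$ and transition matrices $M^1,\dots,M^n$. The chain rule gives

$$\mathrm{KL}(\mathbb P\|\mathbb M)=\sum_k\sum_{x,y}\pi^k_{xy}\ln\frac{\pi^k_{xy}}{\mu_{k-1}(x)M^k_{xy}}=\sum_k\mathcal D_{M^k}(\pi^k)+\frac{H(\mu_0)-H(\mu_n)}2. \tag{8}$$

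Take $\mu_0=\delta_i$ and $\mu_n=\delta_j$. Then $\mathrm{KL}(\mathbb P\|\mathbb M)\ge-\ln\mathbb M(X_n=j)$. Equality holds when $\mathbb P$ is $\mathbb M$ conditioned on $X_n=j$, which is again Markov. Hence

$$-\ln[M^1\cdots M^n]_{ij}=\min_{\mu_0=\delta_i,\ \mu_1,\dots,\mu_{n-1},\ \mu_n=\delta_j}\ \sum_{k=1}^n\mathcal S_{M^k}(\mu_{k-1},\mu_k). \tag{9}$$

Both sides are infinite if the entry is zero.

### A.2 The Two-Point Inequality

Let $\mathcal S_\lambda$ denote the cost for the chain on $\{\pm1\}$ that flips with probability $\lambda/(1+\lambda)$. We call $\lambda>0$ its *odds*.

**Lemma 1.** *If $\kappa^{-1}\le\lambda'/\lambda\le\kappa$, then $\mathcal S_{\lambda'}(\mu,\nu)\le\kappa\,\mathcal S_\lambda(\mu,\nu)$ for all $\mu,\nu$.*

*Proof.* By continuity we may assume that $\mu$ and $\nu$ have full support. By Grönwall's inequality it suffices to prove $|\lambda\,\partial_\lambda\mathcal S_\lambda|\le\mathcal S_\lambda$.

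Write $M_{xy}=(1+\gamma xy)/2$, where $\gamma=(1-\lambda)/(1+\lambda)$. The optimal coupling is unique and interior. Its first-order condition says that the matrix $(\pi_{xy}/M_{xy})$ has rank one. So for some $a,b\in(-1,1)$,

$$\pi_{xy}=\frac{(1+ax)(1+\gamma xy)(1+by)}{4Z},\qquad Z=1+\gamma ab. \tag{10}$$

Since $-\ln M_{xy}=\ln(1+\lambda)-\mathbb 1[x\ne y]\ln\lambda$, the envelope theorem gives

$$\lambda\,\partial_\lambda\mathcal S_\lambda=\frac{1-\gamma}2-\pi(x\ne y)=\frac{(1-\gamma^2)\,ab}{2Z}. \tag{11}$$

We next compute $\mathcal S_\lambda$. We have $\pi_{xy}/(\mu_xM_{xy})=(1+by)/(1+\gamma bx)$. With $\Phi(u)=u\ln u$,

$$Z\sum_{x,y}\pi_{xy}\ln\frac{\pi_{xy}}{\mu_xM_{xy}}=\sum_x\frac{1+ax}2\Big[\sum_yM_{xy}\Phi(1+by)-\Phi(1+\gamma bx)\Big].$$

The bracket and its first derivative in $b$ vanish at $b=0$. Its second derivative is

$$\frac{1-\gamma bx}{1-b^2}-\frac{\gamma^2}{1+\gamma bx}=\frac{(1-\gamma^2)(1-\gamma bx)}{(1-b^2)(1-\gamma^2b^2)}.$$

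Apply Taylor's formula, and repeat the computation with the roles of $x$ and $y$ exchanged. This gives

$$\mathcal S_\lambda=\frac{1-\gamma^2}{2Z}\big[I(a,b)+I(b,a)\big],\qquad I(a,b)=\int_0^b\frac{(b-u)(1-\gamma au)}{(1-u^2)(1-\gamma^2u^2)}\,du. \tag{12}$$

By (11), it remains to show that $I(a,b)+I(b,a)\ge|ab|$. Changing the signs of $(a,\gamma)$, or of $(b,\gamma)$, leaves both sides unchanged. So assume $a,b\ge0$.

If $\gamma\le0$, the integrand is at least $b-u$. The sum is then at least $(a^2+b^2)/2\ge ab$.

If $\gamma>0$, use $(1-u^2)(1-\gamma^2u^2)\le(1-\gamma u^2)^2$. Put $a'=\sqrt\gamma\,a$ and $b'=\sqrt\gamma\,b$, and substitute $v=\sqrt\gamma\,u$:

$$\gamma I(a,b)\ge\int_0^{b'}\frac{(b'-v)(1-a'v)}{(1-v^2)^2}\,dv=\frac{a'b'}2+\frac{b'-a'}2\operatorname{artanh}b'.$$

To evaluate the integral, write its numerator as $\frac{a'+b'}2(1+v^2)+\frac{b'-a'}2(1-v^2)-(1+a'b')v$. Adding the inequality with $a$ and $b$ exchanged yields

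$$\gamma\big[I(a,b)+I(b,a)\big]\ge a'b'+\tfrac12(b'-a')(\operatorname{artanh}b'-\operatorname{artanh}a')\ge\gamma ab.\qquad\square$$

We record an expansion for Appendix C. Identify a law on $\{\pm1\}$ with its mean. By convexity, every coupling of the form (10) is optimal for its own marginals. For $b=\pm a$, those marginals have means $\theta$ and $\pm\theta$, where $\theta=(1\pm\gamma)a/Z$. Hence (12) gives, as $\theta\to0$,

$$\mathcal S_\lambda(\theta,\theta)=\frac{\lambda\theta^2}2+o(\theta^2),\qquad \mathcal S_\lambda(\theta,-\theta)=\frac{\theta^2}{2\lambda}+o(\theta^2). \tag{13}$$

### A.3 From Two Points to a Graph

Fix a base matrix $\mathbf W$. For an edge $e=\{x,y\}$, put $Q_e=w_{xy}/h$. For a singleton $e=\{x\}$, put $Q_e=1-\sum_{y\ne x}w_{xy}/h\ge0$. Then $\sum_{e\ni x}Q_e=1$ for every $x$.

Every attenuation $M$ of $\mathbf W$ can be written as $M=\sum_eQ_eM^e$. For an edge, $M^e$ is the two-point chain on $e$ with flip probability $hM_{xy}/w_{xy}$, extended by zero. Its odds lie in $[\lambda_-,\lambda_+]$. For a singleton, $M^e$ has the single nonzero entry $M^e_{xx}=1$.

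**Lemma 2.** *Let $M,\tilde M$ be attenuations of $\mathbf W$ whose odds differ by a factor of at most $\kappa\ge1$ on each edge. Then $\mathcal S_{\tilde M}\le\kappa\,\mathcal S_M$.*

*Proof.* Let $\pi$ couple $\mu$ and $\nu$, with $\mathcal D_M(\pi)<\infty$. Split it as $\pi=\sum_e\alpha_e\pi^e$, where each $\pi^e$ is a probability and

$$\alpha_e\pi^e_{xy}=\pi_{xy}\,Q_eM^e_{xy}/M_{xy}.$$

Let $\mu^e,\nu^e$ be the marginals of $\pi^e$. Substituting $\pi_{xy}/M_{xy}=\alpha_e\pi^e_{xy}/(Q_eM^e_{xy})$ gives

$$\mathcal D_M(\pi)=\sum_e\alpha_e\mathcal D_{M^e}(\pi^e)+R,\qquad R=\frac12\sum_{e,\,x\in e}\alpha_e\mu^e_x\ln\frac{\alpha_e\mu_x^e}{Q_e\mu_x}+\frac12\sum_{e,\,y\in e}\alpha_e\nu^e_y\ln\frac{\alpha_e\nu_y^e}{Q_e\nu_y}.$$

Both sums in $R$ are relative entropies of probability distributions, so $R\ge0$.

Let $\tilde\pi^e$ be the optimal coupling of $\mu^e,\nu^e$ for $\tilde M^e$. Then $\tilde\pi=\sum_e\alpha_e\tilde\pi^e$ couples $\mu$ and $\nu$. Singletons have zero cost. The log-sum inequality over $e$, followed by Lemma 1, gives

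$$\mathcal D_{\tilde M}(\tilde\pi)\le\sum_e\alpha_e\mathcal D_{\tilde M^e}(\tilde\pi^e)+R\le\kappa\sum_e\alpha_e\mathcal D_{M^e}(\pi^e)+R\le\kappa\,\mathcal D_M(\pi).\qquad\square$$

### A.4 Proof of Theorem 1

Every edge of $\mathbf V^t$ has odds $\lambda_0$, which is within a factor $r$ of every point of $[\lambda_-,\lambda_+]$. Every edge of $\mathbf W^t$ has odds $\lambda_+$, which is within a factor $r^2$. Applying Lemma 2 to each term of (9), in both directions, proves (4). In particular $(p_{ij}^{t:s})^r\le[\mathbf V_{t:s}]_{ij}$. Summing over $j$ proves (5). $\square$

## B Proof of the Per-Client Bound

Put $\Gamma=m^{(1/2-1/r)_+}$. By (5) and Hölder's inequality, $\sum_j(p_{ij}^{t:s})^2\le\Gamma^2$. Write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$.

### B.1 A Maximal Inequality

**Lemma 3.** *Let $\xi_1,\dots,\xi_m\ge0$ be independent with $\mathbb E\xi_j^2\le1$. For any $n\ge1$ base matrices and any $i$,*

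$$\Big\|\max_{\mathbf A}\,[\mathbf A_{n:1}\xi]_i\Big\|_{L^2}\le9n(1+\ln m)\,\Gamma,$$

*where the maximum is over all attenuations.*

*Proof.* Write $p^u=p^{u:1}$, and set $p^0=\mathbf A_{0:1}=\mathbf I$. Define the large contributions

$$Z^u_{vj}=p^u_{vj}\xi_j\,\mathbb 1[p^u_{vj}\xi_j>\Gamma].$$

They are independent across $j$ and do not depend on the attenuation. They satisfy $\sum_j\mathbb E(Z^u_{vj})^2\le\Gamma^2$, and hence $\sum_j\mathbb EZ^u_{vj}\le\Gamma$. In particular, $\|\sum_jZ^n_{ij}\|_{L^2}\le\sqrt2\,\Gamma$.

For a given attenuation, collect the remaining contributions in

$$S_v^u=\sum_j[\mathbf A_{u:1}]_{vj}\,\xi_j\,\mathbb 1[p^u_{vj}\xi_j\le\Gamma].$$

Then $[\mathbf A_{n:1}\xi]_i\le S_i^n+\sum_jZ^n_{ij}$, and $S_v^0\le\Gamma$.

Each summand of $S_v^u$ is at most $\Gamma$. Expand it through the last matrix, and separate the terms that were large at time $u-1$. This gives

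$$S_v^u\le\sum_{v'}a^u_{vv'}S_{v'}^{u-1}+Y_v^u,\qquad Y_v^u=\sum_j\min\Big\{\Gamma,\ Z^{u-1}_{vj}+\sum_{v'\ne v}w^u_{vv'}Z^{u-1}_{v'j}\Big\}.$$

Thus $S_i^n\le\Gamma+\sum_{u=1}^n\max_vY_v^u$ for all attenuations simultaneously.

Each $Y_v^u$ is a sum of independent variables in $[0,\Gamma]$ whose means total at most $2\Gamma$. So $\mathbb E\exp(Y_v^u/\Gamma)\le e^{2(e-1)}\le e^4$. A union bound gives $\Pr[\max_vY_v^u>\Gamma(4+\ln m+x)]\le e^{-x}$, and therefore $\|\max_vY_v^u\|_{L^2}\le(6+\ln m)\Gamma$. Adding the bounds proves the lemma. $\square$

### B.2 Proof of Theorem 2

**Local steps.** Put

$$\xi_j^s=\max_{k\le K}\Big\|\sum_{k'<k}\mathbf e_{j,k'}^s\Big\|,\qquad g_j^s=\eta K\zeta+\eta\xi_j^s.$$

Given the history at the start of round $s$, the $\xi_j^s$ are independent. By Doob's inequality, their conditional second moments are at most $4K\sigma^2$. So $\|g_j^s\|_{L^2}\le\bar g:=\eta K\zeta+2\eta\sqrt K\sigma$.

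Let $\mathbf v_{k+1}=\mathbf v_k-\eta\nabla f(\mathbf v_k)$ be any exact gradient trajectory. Assumption 1 and the discrete Grönwall inequality give, for $k\le K$,

$$\|\mathbf x_{j,k}^s-\mathbf v_k\|\le(1+\eta L)^k\big(\|\mathbf x_j^s-\mathbf v_0\|+g_j^s\big). \tag{14}$$

**Average disagreement.** Let $\mathcal E_t=\frac1m\sum_j\mathbb E\|\mathbf x_j^t-\overline{\mathbf x}^t\|^2$. Take $\mathbf v_0=\overline{\mathbf x}^s$. Since $\eta LK\le1/4$, (14) implies

$$\|(\mathbf y_j^s-\mathbf x_j^s)-(\mathbf v_K-\mathbf v_0)\|\le2g_j^s+2\eta LK\|\mathbf x_j^s-\overline{\mathbf x}^s\|.$$

With the models stacked as rows,

$$(\mathbf I-\mathbf P)\mathbf X^t=\sum_{s<t}(\mathbf A_{t-1:s}-\mathbf P)(\mathbf Y^s-\mathbf X^s).$$

The matrix $\mathbf A_{t-1:s}-\mathbf P$ annihilates any vector common to all clients. Its norm is at most $\beta^{\lfloor(t-s)/B\rfloor}$, and these bounds sum to at most $\mathcal C_B$. Therefore

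$$\sqrt{\mathcal E_t}\le\mathcal C_B\Big(2\bar g+2\eta LK\max_{s<t}\sqrt{\mathcal E_s}\Big).$$

Since $2\eta LK\mathcal C_B\le1/2$, induction gives

$$\sqrt{\mathcal E_t}\le4\mathcal C_B\,\bar g. \tag{15}$$

**One client.** Let $\ell=B\lceil\ln m/(1-\beta)\rceil\le\Lambda$ and $t_0=\max\{0,t-\ell\}$. Start an exact gradient trajectory at $\overline{\mathbf x}^{t_0}$, taking $K$ steps per round. Let $\Delta_j^s$ be the distance of $\mathbf x_j^s$ from it.

By (14) and convexity of the norm, $\Delta^{s+1}\le(1+\eta L)^K\mathbf A^s(\Delta^s+g^s)$ entrywise. Hence

$$\Delta^t\le e^{1/4}\Big(\mathbf A_{t-1:t_0}\Delta^{t_0}+\sum_{s=t_0}^{t-1}\mathbf A_{t-1:s}\,g^s\Big).$$

If $t_0=0$, the first term is zero. Otherwise $\|\mathbf A_{t-1:t_0}-\mathbf P\|_2\le1/m$, so all entries of this product are at most $2/m$. Each coordinate of $\mathbf A_{t-1:t_0}\Delta^{t_0}$ then has $L^2$ norm at most $2\sqrt{\mathcal E_{t_0}}\le8\Lambda\bar g$.

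For the other terms, apply Lemma 3 conditionally on the history at the start of round $s$. The lemma maximizes over attenuations, so their dependence on the noise is immaterial. We obtain

$$\big\|[\mathbf A_{t-1:s}\,g^s]_i\big\|_{L^2}\le\eta K\zeta+18\Lambda^2\Gamma\eta\sqrt K\sigma.$$

Summing at most $\Lambda$ such terms gives $\|\Delta_i^t\|_{L^2}=O(\Lambda\eta K\zeta+\Lambda^3\Gamma\eta\sqrt K\sigma)$ for every $i$. Finally, $\|\mathbf x_i^t-\overline{\mathbf x}^t\|\le\Delta_i^t+\frac1m\sum_j\Delta_j^t$, which proves (6). $\square$

## C Proofs of the Lower Bounds

The entry $[\mathbf A_{n-1:0}]_{oj}$ is the probability that a chain started at $o$, and using $\mathbf A^{n-1},\dots,\mathbf A^0$ in turn, ends at $j$. In C.1 and C.2 we list the rounds in this order, which is the reverse of training order.

### C.1 A Branching Gadget

**Lemma 4.** *For every $\varepsilon>0$ there are arbitrarily large $N$ for which the following exist:*

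- *a finite set $U$ with a finite base sequence, each of whose graphs is a matching;*
- *a set $F\subseteq U$ and pairwise disjoint sets $F_1,\dots,F_N\subseteq U$, each of size $|F|$;*
- *for each $u\le N$, a mask sequence under which the chain started uniformly on $F$ ends in $F_u$ with probability at least $N^{-1/r-\varepsilon}$.*

*Proof.* **Step 1: writing one weakly biased bit.** Let $\gamma_0=(1-\lambda_0)/(1+\lambda_0)\in(-1,1)$. For $k\ge2$ and small $\theta>0$, define

$$\theta_0=0,\qquad \theta_t=\gamma_0^{k-t}\theta\quad(1\le t<k),\qquad\theta_k=\theta.$$

The states are $(y_0,\dots,y_k)\in\{\pm1\}^{k+1}$. For $\omega\in\{\pm1\}$ and $0\le t\le k$, let $\mu_t^\omega$ be the product law with means

$$\mathbb Ey_0=\omega\theta_t,\qquad \mathbb Ey_s=\theta_{s-1}\quad(1\le s\le t),\qquad \mathbb Ey_s=\theta_s\quad(s>t).$$

The initial law $\mu_0$ does not depend on $\omega$. The final law $\mu_k^\omega$ is a relabeling of $\mu_0$.

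In round $t$, match each state to the state obtained by flipping both $y_0$ and $y_t$, with weight $h$. The mask for $\omega$ attenuates exactly the pairs with $y_0y_t=\omega$.

Each matched pair has the same mass under $\mu_{t-1}^\omega$ and $\mu_t^\omega$, because $y_0y_t$ has mean $\omega\theta_{t-1}\theta_t$ under both. The conditional mean of $y_t$ on a pair behaves as follows.

- On an attenuated pair, it equals $(\theta_t+\theta_{t-1})/(1+\theta_t\theta_{t-1})$ under both laws.
- On any other pair, it changes from $(\theta_t-\theta_{t-1})/(1-\theta_t\theta_{t-1})$ to the negative of this value.

Each of the two classes has mass $1/2+O(\theta^2)$. Couple optimally within each pair. By (13), the cost $\mathcal D$ of round $t$ is

$$\frac14\Big[\lambda_-(\theta_t+\theta_{t-1})^2+\frac{(\theta_t-\theta_{t-1})^2}{\lambda_+}\Big]+o(\theta^2).$$

For $t\ge2$ we have $\theta_t-\theta_{t-1}=\lambda_0(\theta_t+\theta_{t-1})$. Also $\lambda_-=\lambda_0/r$ and $\lambda_+=r\lambda_0$. The main term therefore equals $(\theta_t^2-\theta_{t-1}^2)/(2r)$, and these terms telescope. For $t=1$, the main term is $O(\gamma_0^{2k-2}\theta^2)$.

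Choose $k$ large and then $\theta$ small, so that the total cost is at most

$$s_0=\Big(\frac1r+\frac\varepsilon2\Big)\frac{\theta^2}2.$$

Glue the couplings into a path law $\mathbb P^\omega$, and let $\mathbb M^\omega$ be the law of the masked chain started from $\mu_0$. Since $H(\mu_0)=H(\mu_k^\omega)$, (8) gives $\mathrm{KL}(\mathbb P^\omega\|\mathbb M^\omega)\le s_0$.

**Step 2: coding.** Take the product of $n$ such cubes, and run the $k$ rounds on each factor in turn. For $\boldsymbol\omega\in\{\pm1\}^n$, the product path laws satisfy $\mathrm{KL}(\mathbb P^{\boldsymbol\omega}\|\mathbb M^{\boldsymbol\omega})\le ns_0$.

Under $\mathbb P^{\boldsymbol\omega}$, the $n$ final bits $y_0$ are the output of a binary symmetric channel with input $\boldsymbol\omega$ and crossover probability $(1-\theta)/2$. Its capacity is

$$\tfrac12\big[(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\big]>\theta^2/2.$$

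Shannon's theorem states that every rate below capacity is achievable with maximal error probability tending to zero (Cover and Thomas, 2006, Theorem 7.7.1). So there are $N=\lceil e^{n\theta^2/2}\rceil$ codewords $\boldsymbol\omega_u$ and disjoint sets of states $D_u$ such that $\mathbb P^{\boldsymbol\omega_u}$ ends in $D_u$ with probability $1-o(1)$, uniformly in $u$.

Define the typical set

$$F=\big\{v:\ |\ln\mu_0^{\otimes n}(v)+nH(\mu_0)|\le n^{2/3}\big\}.$$

Let $F_u'$ be the corresponding set for the final law of $\mathbb P^{\boldsymbol\omega_u}$. That law is a relabeling of $\mu_0^{\otimes n}$, so $|F_u'|=|F|$.

Let $E_u$ be the event that the path starts in $F$ and ends in $F_u'\cap D_u$. By Chebyshev's inequality, $\mathbb P^{\boldsymbol\omega_u}(E_u)=1-o(1)$ uniformly in $u$. Data processing gives

$$\mathbb P^{\boldsymbol\omega_u}(E_u)\,\ln\frac1{\mathbb M^{\boldsymbol\omega_u}(E_u)}\le ns_0+\ln2.$$

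On $F$ we have $\mu_0^{\otimes n}\le e^{2n^{2/3}}/|F|$. Hence the masked chain started uniformly on $F$ ends in $F_u'\cap D_u$ with probability at least $e^{-ns_0-o(n)}$. For large $n$, this is at least $N^{-1/r-\varepsilon}$.

Finally, pad each $F_u'\cap D_u$ with new isolated states to obtain a set $F_u$ of size $|F|$. $\square$

### C.2 Proof of Proposition 1

Put $c_0=(1-\psi)h$. Apply Lemma 4 with $\varepsilon/2$, choosing $N\ge2$ so that $N^{-\varepsilon/2}\le c_0$.

For a depth $D$, take one copy of the gadget for each word $w\in[N]^{\ell-1}$, where $1\le\ell\le D$. We say that this copy is at level $\ell$. Identify the input set $F$ of copy $wu$ with the output set $F_u$ of copy $w$, and let all its other states be new. Copies at the same level are then disjoint. The states are our clients, and their number satisfies $N^D\le m\le|U|N^D$.

Run the levels in order, with all copies of a level running simultaneously and all other clients idle. Before each level, insert a *clique round* that joins all pairs within each of its input sets with weight $h/|F|$. After the last level, insert a clique round on each of its output sets. There are $O(D)=O(\log m)$ rounds, and all self-weights are at least $w_0$.

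Under any mask, every transition probability within a clique is at least $c_0/|F|$. Thus, if a clique holds mass $x$, then after the clique round the chain's law dominates $c_0x$ times the uniform law on that clique.

Choose $o$ in the first input set. For each word $j=(j_1,\dots,j_D)$, choose one client in the corresponding final output set, and call it *source $j$*. In the level-$\ell$ copy along this word, use the masks for $u=j_\ell$. We call these the *prescribed masks* of $j$. Whatever masks are used elsewhere,

$$[\mathbf A_{n-1:0}]_{oj}\ge\frac{c_0}{|F|}\big(c_0N^{-1/r-\varepsilon/2}\big)^D\ge\frac{c_0}{|F|}\,m^{-1/r-\varepsilon}. \tag{16}$$

There are $N^D\ge m/|U|$ sources. $\square$

### C.3 Proof of Theorem 3

Constants in this proof may depend on all the fixed parameters, but not on $m$ or $T$.

**Graphs.** Use the construction of C.2 with $\varepsilon/4$ in place of $\varepsilon$. One period consists of $\lceil\ln m/c_0\rceil$ *mixing rounds* on the complete graph with weights $h/m$, followed by the rounds of C.2 in training order.

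Every attenuation of a mixing round satisfies $c_0(\mathbf I-\mathbf P)\preceq\mathbf I-\mathbf A\preceq h(\mathbf I-\mathbf P)$. So Assumption 3 holds with $\beta=1-c_0$ and $B=\Theta(\log m)$ equal to the period. The product of the mixing rounds of a period has all entries at most $2/m$. Our choice of $L$ gives $1/L=O(\log^2m)$ and $(1-\eta L)^{KB}\ge1/2$.

**Noise.** Write $\mathbf x=(x_{\rm clock},x_{\rm probe},\mathbf u)$ with $\mathbf u=(u_0,\dots,u_D)$. Initially $x_{\rm clock}=1$, and all other coordinates are zero. The stochastic loss is $\frac L2\|\mathbf x\|^2+\langle\boldsymbol\xi,\mathbf u\rangle$.

At source $j$, the vector $\boldsymbol\xi$ equals $\pm\alpha(1,j_1,\dots,j_D)$ with probability $q/2$ each, and is zero otherwise. Here

$$q=\frac1{2N^DKB},\qquad \alpha^2=\frac{\sigma_l^2}{q(1+DN^2)}=\Theta(m).$$

At all other clients, $\boldsymbol\xi=0$. These errors have mean zero and variance at most $\sigma_l^2$.

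**Logits.** Client $i$ has the single logit $G_H\,x_{\rm probe}\,\chi_i(x_{\rm clock},\mathbf u)$, for a smooth function $\chi_i$ that we now define.

Suppose the probe noise enters only $x_{\rm probe}$. Then $x_{\rm clock}=(1-\eta L)^{Kt+k}$ at every client, so the clock determines $(t,k)$. Moreover, over all noise outcomes and all masks, $(x_{\rm clock},\mathbf u)$ takes only finitely many values in $T$ rounds. Put $\Theta_m=(\ln m)^3$. On this finite set, let $\chi_i=1$ if all three of the following conditions hold, and $\chi_i=0$ otherwise:

- the clock shows $k=0$ in a matching round of some level $\ell$;
- $u_0\ge\Theta_m$;
- the integer nearest to $u_\ell/u_0$ lies in $[N]$, and its mask attenuates the edge of client $i$ in this round.

Extend $\chi_i$ smoothly so that it is constant near each point of the finite set. At these points the Jacobian is $G_H\chi_i$ times the unit vector of the probe coordinate. By induction, the probe noise does enter only $x_{\rm probe}$, and $\|\mathbf J_{i,k}^t\|_F\le G_H$ at every iterate.

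**A good event.** Fix a complete period and consider the following three conditions.

(a) At its start, $\frac1m\sum_i\|\mathbf u_i\|^2\le2\eta\sigma_l^2/L$. Mixing never increases $\sum_i\|\mathbf u_i\|^2$. A local step multiplies its expectation by $(1-\eta L)^2$ and adds at most $m\eta^2\sigma_l^2$. The expectation therefore stays below $m\eta\sigma_l^2/L$, and (a) has probability at least $1/2$.

(b) Exactly one mini-batch error in the period is nonzero. It occurs in the last local step of the first round after the mixing rounds, and it increases $u_0$. Call its source $j$. This event is independent of (a), and has probability at least
$$N^D\,\frac q2\,(1-q)^{N^DKB}\ge\frac1{8KB}.$$

(c) For each of the $O(\log m)$ client-round pairs covered by the prescribed masks of $j$, the first probe of the round satisfies $|z|\ge(\ln m)^{-2}$. Given (a), (b) and $j$, this has probability $1-o(1)$.

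All three conditions hold with probability $\Omega(1/B)$. We work on this event, with $m$ large.

**NoRA follows the prescribed masks up to small errors.** After the mixing rounds, every $\|\mathbf u_i\|$ is $O(\log m)$. From the moment of the nonzero error onward,

$$\mathbf u_i=s_i\,(1,j_1,\dots,j_D)+\mathbf b_i,\qquad s_i\ge0,\quad\|\mathbf b_i\|=O(\log m),$$

because contraction and convex combination preserve this form. So every client with $u_0\ge\Theta_m$ decodes $j_\ell$ correctly.

Consider an edge covered by the prescribed masks. Its endpoints have no other edges in that round.

If the edge should be kept, both endpoints have $\phi=0$, and NoRA keeps it.

If the edge should be attenuated but NoRA keeps it, there are two cases.

- Both endpoints began the round with $u_0<\Theta_m$. Then their $u_0$-coordinates differ by at most $2\Theta_m$.
- Some endpoint had $\chi=1$. By (c), it has $\phi\ge G_H(\ln m)^{-2}/\sqrt{Kd}$. Since the edge was kept, its displacement is at most $\tau_R/\phi=O((\ln m)^{5/2})\le\Theta_m$.

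Thus each actual round differs from a round that uses the prescribed masks by at most $2\Theta_m$ in each client's $u_0$-coordinate. Stochastic matrices do not expand the maximum norm, so these errors total $O(\log^4m)$ over the period.

**Conclusion.** By (16), at the end of the period the receiver's $u_0$-coordinate is at least

$$\frac{\eta\alpha}2\cdot\frac{c_0}{|F|}\,m^{-1/r-\varepsilon/4}-O(\log^4m)=\Omega\big(m^{1/2-1/r-\varepsilon/4}\big).$$

The network average of this coordinate has absolute value at most $\eta\alpha/m+O(\log m)$. Hence, at the end of every complete period, both $\mathbb E\|\mathbf x_o-\overline{\mathbf x}\|^2$ and $\mathbb E\|\mathbf x_o\|^2$ are $\Omega(m^{1-2/r-\varepsilon/2}/B)$.

Since $T\ge B$, at least $T/(2B)$ of the times $1,\dots,T$ end a period. Also $\nabla f(\mathbf x_o)=L\mathbf x_o$. As $B$ and $1/L$ are polylogarithmic in $m$, both inequalities in (7) hold for all sufficiently large $m$. $\square$
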